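\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cX}{\mathcal X}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\Ie}{\mathcal I_{=}}
\newcommand{\Ii}{\mathcal I_{\le}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{The Arrow--Hurwicz Method Solves Non-Convex and Decentralized Programs Without Augmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Arrow--Hurwicz method, which alternates gradient descent and ascent on the ordinary Lagrangian. The method has been proposed for decentralized dictionary learning, but it can fail on non-convex problems, and the standard remedy is to add a penalty to the Lagrangian. We show that no penalty is needed. It suffices that each multiplier adjust its own step size, within an arbitrarily narrow relative range around a positive constant, in response to its own constraint. For smooth programs with non-convex objective, equality and inequality constraints, a constraint qualification, and a nearly feasible start, the Karush--Kuhn--Tucker residual then tends to zero and falls below $\varepsilon$ within the optimal $O(\varepsilon^{-2})$ iterations. Neither a common dual step size, however chosen, nor individual step sizes fixed in advance can guarantee that this residual vanishes. For consensus problems the same algorithm matches the communication lower bound for decentralized first-order methods, including its dependence on the network, and it has linear speedup with one sample per agent and iteration.
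\end{abstract}

\section{Introduction}\label{sec:intro}

We study whether agents with non-convex losses can be coordinated by Lagrange multipliers alone. In the saddle point method of Arrow and Hurwicz \cite{AHU}, each agent descends on its own loss plus a linear price term, and each price moves in the direction of the violation of its constraint. Koppel, Warnell, Stump and Ribeiro \cite{D4L} proposed this method, under the name D4L, for training the task-driven dictionaries of \cite{MBP} over a network. They argued that it reaches a stationary point although the losses are non-convex. That claim does not hold as stated (Remark~\ref{rem:d4l}), and their experiments show oscillation and, in one setting, growing disagreement.

The difficulty is as old as the method. A constrained minimizer need not minimize the Lagrangian even locally, and the iterates then behave like an oscillator with negative damping \cite{PB}; see \cite{SPPID} for a recent instability result. Arrow and Solow \cite{AS} responded by modifying the Lagrangian, and primal-dual methods for non-convex problems have generally followed them. With augmentation, $O(\varepsilon^{-2})$ iterations suffice under affine constraints \cite{Hong,ZL}. On networks, the lower bound of Sun and Hong \cite{SH} has been approached and attained by adding inner loops of Chebyshev filtering \cite{SH,OL}. For non-convex constraints, gradient-based augmented methods have bounds of order $\varepsilon^{-3}$ under regularity conditions \cite{Li,Lu}. The order $\varepsilon^{-2}$ is known for equality constraints when each step solves a linear system involving the Jacobian \cite{COR,GEB}. Optimistic, or proportional-integral, multiplier updates are also a form of augmentation \cite{RL}.

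Less is known for the ordinary Lagrangian. Descent--ascent with a bounded dual set finds a nearly stationary point of the associated exact penalty function in $O(\varepsilon^{-6})$ steps \cite{LJJ}, but this gives no guarantee for the multipliers. The local theory of \cite{WC} concerns local saddle points. The schedules of \cite{SA} use negative step sizes and concern convex-concave problems.

Our main contribution is a rule for the dual step sizes under which the method converges on non-convex programs with the Lagrangian unchanged. All step sizes are positive, and the dual ones can be kept within any prescribed percentage of a constant. To our knowledge, this is the first guarantee that descent--ascent on the ordinary Lagrangian drives the Karush--Kuhn--Tucker (KKT) residual to zero on this class of problems, and its rate is optimal. We formulate the problem in Section~\ref{sec:prob}. In Section~\ref{sec:alg} we show that a successful rule must be both entrywise and adaptive, and we present ours. Section~\ref{sec:results} proves convergence for general constraints, which covers decentralized dictionary learning. Section~\ref{sec:net} proves the optimal dependence on the network. Section~\ref{sec:concl} concludes.

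\section{Constrained and Decentralized Learning}\label{sec:prob}

Let $F:\R^n\to\R$ and $c:\R^n\to\R^m$ be differentiable, and partition $\{1,\dots,m\}$ into $\Ie$ and $\Ii$. We consider
\begin{equation}\label{eq:prob}
\min_x F(x)\quad\text{subject to}\quad c_j(x)=0\ \ (j\in\Ie),\qquad c_j(x)\le0\ \ (j\in\Ii).
\end{equation}
No convexity is assumed. Write $J(x)$ for the Jacobian of $c$. The Lagrangian and the dual domain are
\[
\cL(x,\lambda)=F(x)+\ip{\lambda}{c(x)},\qquad \Lambda=\{\lambda\in\R^m:\lambda_j\ge0\text{ for }j\in\Ii\}.
\]
The projected dual gradient $\hat c(x,\lambda)$ is obtained from $c(x)$ by setting to zero the entries $j\in\Ii$ with $\lambda_j=0$ and $c_j(x)<0$. Thus $\|\hat c(x,0)\|$ is the constraint violation at $x$. The residual
\[
R(x,\lambda)=\big(\|\nabla_x\cL(x,\lambda)\|^2+\|\hat c(x,\lambda)\|^2\big)^{1/2}
\]
vanishes exactly at KKT pairs.

\begin{example}[Consensus]\label{ex:cons}
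Each of $N$ agents on a connected graph holds a block $x_i$ and a loss $f_i$. Take $F(x)=\sum_if_i(x_i)$ and the equality constraints $c(x)=Cx$, where $C$ is the block edge incidence matrix, scaled to have norm one. The smallest nonzero singular value of $C$ is the square root of the ratio of the smallest nonzero to the largest Laplacian eigenvalue.
\end{example}

\begin{example}[Discriminative dictionary learning]\label{ex:d4l}
In the problem of \cite{D4L}, the block $x_i$ consists of a dictionary with atoms $\mathbf d_{i,l}$ and a classifier $\boldsymbol\omega_i$. The loss $f_i$ is the expected prediction error of the classifier on the sparse codes of the signals seen by agent $i$. To the constraints of Example~\ref{ex:cons} we add $\|\mathbf d_{1,l}\|^2\le1$ for each $l$, and $\|\boldsymbol\omega_1\|^2\le\Omega^2$ for some $\Omega>0$. Because of the agreement constraints, it is enough to impose these bounds at one agent.
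\end{example}

\section{Saddle Point Method}\label{sec:alg}

Starting from $x_0$ and $\lambda_{-1}=0$, the Arrow--Hurwicz method performs, for $t\ge0$,
\begin{equation}\label{eq:AH}
\lambda_t=\mathcal P_\Lambda\big[\lambda_{t-1}+B_t\,c(x_t)\big],\qquad
x_{t+1}=x_t-\alpha_t\big(g_t+J(x_t)^T\lambda_t\big).
\end{equation}
Here $\mathcal P_\Lambda$ is the projection onto $\Lambda$, the diagonal matrix $B_t$ holds the dual step sizes, and $g_t=\nabla F(x_t)+\xi_t$ is a gradient estimate with error $\xi_t$. The two obvious ways of choosing $B_t$ fail, even when there is only one feasible point.

\begin{proposition}\label{prop:neg}
Let $F(x)=\ip hx-\|x\|^2/2$ on $\R^2$, with equality constraints $c(x)=x$. Run \eqref{eq:AH} with exact gradients and $\alpha_t\ge0$.
\begin{enumerate}
\item[(a)] If every $B_t$ is a real multiple of the identity, then $R(x_t,\lambda_t)^2\ge2|\det(x_0,h)|$ for all $t$, however $\alpha_t$ and $B_t$ are chosen.
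\item[(b)] If the sequences $\alpha_t$ and $B_t$ are fixed in advance, then $R(x_t,\lambda_t)\not\to0$ for almost every $(x_0,h)$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
See Appendix A, which also gives a three-agent version.
\end{IEEEproof}

\begin{remark}\label{rem:d4l}
Theorem 1 of \cite{D4L} asserts that the residual vanishes when a common step size $\epsilon_t=O(1/t)$ is used and the iterates are projected onto compact sets. Its proof subtracts a dual ascent inequality from a primal descent inequality and treats the result as a telescoping sum, which it is not. For a counterexample, take the linear losses $F(x)=-\ip{\lambda^*}{Cx}$ with $0\ne\lambda^*\in\operatorname{range}C$. Start from a common interior point and zero multipliers, with zero interior to the dual set, and let $\epsilon_t\|C\|\le1/2$ be decreasing. As in \cite{BGP}, an unprojected step of size $\epsilon$ preserves
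\[
\|x-x_0\|^2+\|\lambda-\lambda^*\|^2-\epsilon\ip{\lambda-\lambda^*}{Cx}.
\]
Replacing $\epsilon_t$ by $\epsilon_{t+1}$ changes this quantity by a factor within $1\pm(\epsilon_t-\epsilon_{t+1})\|C\|$. It therefore stays between two positive multiples of $\|\lambda^*\|^2$, and for small $\lambda^*$ the projections never act. Since $x_t-x_0\in\operatorname{range}C^T$ and $\lambda_t-\lambda^*\in\operatorname{range}C$, the residual stays away from zero.
\end{remark}

We therefore let each multiplier adapt its own step size. Let $[a]_u$ denote the projection of the number $a$ onto $[-|u|,|u|]$, applied entrywise to vectors. Put $x_{-1}=x_0$ and $q_{-1}=0$, and define
\begin{equation}\label{eq:sq}
u_t=c(x_t),\qquad w_t=u_t-u_{t-1},\qquad s_t=[w_t]_{u_t},\qquad
q_{t,j}=\begin{cases}[q_{t-1,j}+2w_{t,j}]_{u_{t,j}}&j\in\Ie,\\ 0&j\in\Ii.\end{cases}
\end{equation}
Given $\alpha,\beta>0$ and $\delta\in(0,1/4]$, we use $\alpha_t=\alpha$ and
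\begin{equation}\label{eq:rule}
(B_t)_{jj}=\beta\Big(1+\delta\,\frac{s_{t,j}+q_{t,j}}{u_{t,j}}\Big)\ \in\ \big[(1-2\delta)\beta,\ (1+2\delta)\beta\big],
\end{equation}
where $0/0=0$. Algorithm~\ref{alg} summarizes the method. On a network, an iteration requires one exchange of primal variables between neighbors, after which both ends of a link can update its multiplier.

\begin{algorithm}[t]
\caption{Arrow--Hurwicz method with modulated dual step sizes}\label{alg}
\begin{algorithmic}[1]
\Require initial point $x_0$, step sizes $\alpha,\beta>0$, modulation $\delta\in(0,1/4]$
\For{$t=0,1,2,\ldots$}
\State Evaluate $c(x_t)$ and compute $B_t$ from \eqref{eq:sq} and \eqref{eq:rule}.
\State Dual step: $\lambda_t=\mathcal P_\Lambda[\lambda_{t-1}+B_tc(x_t)]$.
\State Acquire a gradient estimate $g_t$ at $x_t$.
\State Primal step: $x_{t+1}=x_t-\alpha(g_t+J(x_t)^T\lambda_t)$.
\EndFor
\end{algorithmic}
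\end{algorithm}

Roughly, a price moves a little faster while its violation grows and a little slower while it shrinks. This is in the spirit of the ``win or learn fast'' principle for matrix games \cite{BV}. The term $s_t$ is a clipped version of the optimistic correction studied in \cite{RL}. Without clipping, that correction can move a price against its violation and is equivalent to a penalty. The term $q_t$ is adapted from models of hysteretic damping in mechanics \cite{CV}. It is needed only for the network dependence in Section~\ref{sec:net}.

\section{Convergence Analysis}\label{sec:results}

We now show that Algorithm~\ref{alg} finds KKT points of \eqref{eq:prob}. For $\rho>0$, define the nearly feasible points and the nearly active constraints by
\[
\cX_\rho=\{x:|c_j(x)|\le\rho\ (j\in\Ie),\ \ c_j(x)\le\rho\ (j\in\Ii)\},\qquad \cA(x)=\{j:|c_j(x)|\le\rho\}.
\]

\begin{assumption}[Smoothness and compactness]\label{as:smooth}
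The maps $\nabla F$ and $J$ are locally Lipschitz, and $\cX_\rho$ is compact. We have $\|J\|\le1$ on the set $\cB$ of points within distance one of the convex hull of $\cX_\rho$.
\end{assumption}

\begin{assumption}[Regularity]\label{as:reg}
There are $\gamma>0$ and a subspace $\mathcal S$, containing all values of the equality block of $c$, with the following property. If $x\in\cX_\rho$, and $y\in\R^m$ is supported on $\cA(x)$ and has its equality block in $\mathcal S$, then there is $e$ with $\|e\|\le\|y\|/\gamma$ and $(J(x)e)_j=y_j$ for all $j\in\cA(x)$.
\end{assumption}

The bound on $J$ is a normalization, obtained by scaling $c$ and $\rho$ together. If the active constraint gradients are linearly independent at every feasible point, then by compactness Assumption~\ref{as:reg} holds for small $\rho$, with $\mathcal S$ the whole space. The subspace allows for the redundant constraints of a graph with cycles. In Example~\ref{ex:d4l}, take $\mathcal S=\operatorname{range}C$ and $\rho$ small. One first matches the equality block of $y$ using the pseudoinverse $C^+$. One then matches the remaining entries by adding the same vector at every agent. This is possible because the gradients of the nearly active norm constraints are orthogonal and bounded away from zero. Since $\cX_\rho$ is compact, the only hypothesis left in that example is smoothness of the expected losses, which is also assumed in \cite{D4L}.

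We need some notation. Let $\eta=\alpha\beta$, $J_t=J(x_t)$, and
\[
v_t=x_t-x_{t-1},\quad d_t=v_{t+1}-v_t,\quad a_t=w_{t+1}-w_t,\quad
p_t=u_t+\delta(s_t+q_t),\quad \pi_t=(\lambda_t-\lambda_{t-1})/\beta .
\]
Note that $v_0$, $w_0$ and $q_0$ vanish. The projection can only shorten a dual step, so $\pi_{t,j}=\theta_{t,j}p_{t,j}$ with $\theta_{t,j}\in[0,1]$. We take $\theta_{t,j}=1$ whenever the projection does not act. This is the case if $j\in\Ie$, if $u_{t,j}\ge0$, or if $\lambda_{t,j}>0$. For $j\in\Ii$, a multiplier can decrease only if it is positive, so
\begin{equation}\label{eq:fact}
u_{t,j}<0\ \text{ and }\ \theta_{t,j}>0\quad\Longrightarrow\quad t\ge1\ \text{ and }\ \theta_{t-1,j}=1 .
\end{equation}
Define
\[
\bar u_{t,j}=\theta_{t,j}u_{t,j},\qquad b_t^2=\sum_j\theta_{t,j}u_{t,j}^2,\qquad E_t=\|v_t\|^2+b_t^2 .
\]
Then $b_0=\|\hat c(x_0,0)\|$ and $\|\hat c(x_t,\lambda_t)\|\le b_t$. Since $p_{t,j}$ lies between $\frac12u_{t,j}$ and $\frac32u_{t,j}$,
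\begin{equation}\label{eq:sector}
\|\pi_t\|\le\tfrac32b_t,\qquad \ip{\pi_t}{u_t}\le\tfrac32b_t^2,\qquad \ip{\pi_t}{\bar u_t}\ge\tfrac12\|\bar u_t\|^2 .
\end{equation}
Subtracting consecutive primal updates, with $g_{-1}=0$, gives the equation of a forced oscillator,
\begin{equation}\label{eq:osc}
d_t=-\eta J_t^T\pi_t+r_t,\qquad r_t=-\alpha(g_t-g_{t-1})-\alpha(J_t-J_{t-1})^T\lambda_{t-1}.
\end{equation}
For a horizon $T\ge1$, a sum over $t<T$ starts at $t=0$, and we write
\[
S_v=\sum_{t=1}^T\|v_t\|^2,\quad S_b=\sum_{t<T}b_t^2,\quad S_a=\sum_{t<T}\|a_t\|^2,\quad S_d=\sum_{t<T}\|d_t\|^2,\quad X=\alpha^2\sum_{t<T}\|\xi_t\|^2 .
\]

Three lemmas precede the main theorem. The first concerns only the dual update and holds for an arbitrary sequence $u_t$. The number $Y_t$ measures the energy dissipated at time $t$.

\begin{lemma}\label{lem:scalar}
There are an absolute constant $K_0$ and numbers $Y_{t,j}\ge0$, with $Y_{0,j}=0$, such that the following hold for all $T\ge1$, where $Y_t=\sum_jY_{t,j}$ and $S_Y=\sum_{t=1}^TY_t$.
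\begin{enumerate}
\item[(a)] $\sum_{t=1}^T\ip{\pi_{t-1}+\pi_t}{w_t}\ge b_T^2-b_0^2+\frac\delta4S_Y-K_0S_a$.
\item[(b)] $\sum_{t=1}^T\ip{\pi_t-\pi_{t-1}}{w_t}\le K_0(S_Y+S_a+\|w_T\|^2)$.
\item[(c)] $b_t^2\le\|\bar u_t\|^2+2Y_t$ for all $t\ge0$.
\item[(d)] If $j\in\Ie$, $0\le t\le k$ and $u_{t,j}u_{k,j}\le u_{k,j}^2/6$, then $u_{k,j}^2\le8\sum_{i=t+1}^kY_{i,j}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

From now on we fix $\delta\in(0,1/4]$ and the product of the step sizes,
\begin{equation}\label{eq:eta}
0<\eta=\alpha\beta\le\frac{\delta}{32(K_0+1)^2}.
\end{equation}
The second lemma bounds the dissipation by the work of the forcing and the linearization errors
\[
n_t=\|w_t-J_tv_t\|+\|w_{t+1}-J_tv_{t+1}\| .
\]

\begin{lemma}\label{lem:energy}
Suppose that $\|J\|\le1$ on the convex hull of $x_0,\dots,x_T$, and let
\[
M=\sum_{t<T}\Big(\|r_t\|\big(\|v_t\|+\|v_{t+1}\|\big)+b_tn_t+n_t^2\Big).
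\]
Then $E_T+S_Y+S_d\le K(b_0^2+M)$, where $K$ depends only on $\delta$ and $\eta$.
\end{lemma}
\begin{IEEEproof}
Let $H=\|v_T\|^2/\eta+b_T^2$ and $P=\ip{\pi_T}{w_T}$. Since $\|w_T\|\le\|v_T\|$ and $\eta\le1/4$, we have $\|w_T\|^2\le H$ and $|P|\le H/2$. Take the inner product of \eqref{eq:osc} with $v_t+v_{t+1}$, and separately with $d_t$. The vectors $J_t(v_t+v_{t+1})$ and $J_td_t$ are within $n_t$ of $w_t+w_{t+1}$ and $a_t$, respectively. Summing over $t<T$ and using $v_0=0$ and $w_0=0$, we get
\begin{align*}
\|v_T\|^2&\le-\eta\sum_{t=1}^T\ip{\pi_{t-1}+\pi_t}{w_t}+\eta P+M,\\
S_d&\le\eta\sum_{t=1}^T\ip{\pi_t-\pi_{t-1}}{w_t}-\eta P+M .
\end{align*}
Parts (a) and (b) of Lemma~\ref{lem:scalar} turn these into
\begin{equation}\label{eq:two}
\tfrac12H+\tfrac\delta4S_Y\le b_0^2+K_0S_a+M/\eta,\qquad S_d\le\eta(K_0+1)(S_Y+S_a+H)+M .
\end{equation}
Also $S_a\le2S_d+2M$, because $\|a_t\|\le\|d_t\|+n_t$. As $4\eta(K_0+1)\le1$, the second inequality in \eqref{eq:two} gives
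\[
S_d\le2\eta(K_0+1)(S_Y+H)+3M .
\]
By \eqref{eq:eta}, it follows that $K_0S_a\le\frac\delta8(S_Y+H)+8K_0M$. Substituting this into the first inequality in \eqref{eq:two} bounds $H+S_Y$, and hence $E_T$ and $S_d$.
\end{IEEEproof}

\begin{lemma}\label{lem:descent}
Suppose that, for each $t<T$, the map $\alpha\nabla_x\cL(\cdot,\lambda_t)$ is $\frac12$-Lipschitz on the segment $[x_t,x_{t+1}]$. Then
\[
\tfrac12S_v\le\alpha\big[F(x_0)-\cL(x_T,\lambda_{T-1})\big]+S_b+X .
\]
\end{lemma}
\begin{IEEEproof}
The dual step at time $t$ increases $\alpha\cL$ by $\eta\ip{\pi_t}{u_t}\le b_t^2$. Since
\begin{equation}\label{eq:grad}
\alpha\nabla_x\cL(x_t,\lambda_t)=-v_{t+1}-\alpha\xi_t,
\end{equation}
the primal step changes $\alpha\cL$ by at most
$-\frac34\|v_{t+1}\|^2+\alpha\|\xi_t\|\|v_{t+1}\|\le-\frac12\|v_{t+1}\|^2+\alpha^2\|\xi_t\|^2$.
Sum over $t<T$ and use $\cL(x_0,\lambda_{-1})=F(x_0)$.
\end{IEEEproof}

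We can now state the main result. It holds along every sample path, with no probabilistic hypothesis on the errors.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:smooth} and~\ref{as:reg} hold, and fix $\delta$ and $\eta$ as in \eqref{eq:eta}. There are $\varepsilon_0,K>0$, depending only on $\delta$, $\eta$ and the problem, with the following property. Run Algorithm~\ref{alg} with $\beta=\eta/\alpha$, let $T\ge1$, and put
\[
\Xi=\|\hat c(x_0,0)\|^2+\alpha^2\Big(1+\sum_{t<T}\|\xi_t\|^2\Big).
\]
If $\alpha+\Xi\le\varepsilon_0$, then $x_0,\dots,x_T\in\cX_\rho$, $F(x_T)\le F(x_0)+K\Xi/\alpha$, and
\begin{equation}\label{eq:main}
\sum_{t<T}\Big(\|\nabla_x\cL(x_t,\lambda_t)\|^2+\frac{\|\hat c(x_t,\lambda_t)\|^2}{\alpha^2}\Big)\le K\Big(\frac1\alpha+\frac{\Xi}{\alpha^2}\Big).
\end{equation}
If the condition holds for all $T$, then $R(x_t,\lambda_t)\to0$, $\min_{t<T}R(x_t,\lambda_t)^2=O(1/T)$, and every limit point of $x_t$ is a KKT point of \eqref{eq:prob}.
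\end{thm}

\begin{IEEEproof}
Dual steps raise the Lagrangian and primal steps lower it. We use the dissipation to show that the total rise is a small fraction of the total fall. Let $0<\kappa\le\min\{1,\rho/2\}$ be a constant chosen below, and require $\varepsilon_0\le\kappa^2$. Then $\alpha$, $b_0$ and each $\alpha\|\xi_t\|$ with $t<T$ are at most $\kappa$. Until $\kappa$ is fixed, $K$ denotes constants independent of $\kappa$, $\alpha$ and $T$.

We prove by induction on $T$ that $E_T\le\kappa^2$. We have $E_0=b_0^2\le\kappa^2$, and $\Xi$ is nondecreasing in $T$. So assume $E_t\le\kappa^2$ for all $t<T$. In particular, $x_t\in\cX_\rho$ for these $t$.

We first bound the forcing. Let $\bar\lambda_t$ be $\lambda_t$ with its equality block projected onto $\mathcal S$, so that $\cL(\cdot,\lambda_t)=\cL(\cdot,\bar\lambda_t)$. On the support of $\bar\lambda_t$ we have $\theta_{t,j}=1$, and hence $|u_{t,j}|\le b_t\le\rho$ for $t<T$. Assumption~\ref{as:reg} with $y=\bar\lambda_t$ gives $\|\bar\lambda_t\|^2=\ip{J_t^T\lambda_t}{e}$, so
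\begin{equation}\label{eq:mult}
\gamma\alpha\|\bar\lambda_t\|\le\alpha\|J_t^T\lambda_t\|\le\|v_{t+1}\|+\alpha\|g_t\|\qquad(t<T).
\end{equation}
Thus $\alpha\|\bar\lambda_t\|\le K\kappa$ for $t\le T-2$. The maps $\nabla F$ and $J$ are bounded and Lipschitz on $\cB$, so
\[
\|r_0\|^2\le K\Xi,\qquad \|r_t\|\le K\kappa\|v_t\|+\alpha\|\xi_t\|+\alpha\|\xi_{t-1}\|\quad(1\le t<T).
\]
Now \eqref{eq:osc} at time $T-1$ gives $\|v_T\|\le K\kappa$, and \eqref{eq:mult} gives $\alpha\|\bar\lambda_{T-1}\|\le K\kappa$. For small $\kappa$, therefore, $x_T\in\cB$ and the hypotheses of Lemmas~\ref{lem:energy} and~\ref{lem:descent} hold. Moreover, $n_t\le K(\|v_t\|^2+\|v_{t+1}\|^2)$. Put
\[
Z=\kappa S_v+\Xi/\kappa .
\]
The preceding bounds give $\sum_{t<T}\|r_t\|^2\le K\kappa Z$ and $M\le\kappa^{-1}\sum_{t<T}\|r_t\|^2+K\kappa S_v\le KZ$. By Lemma~\ref{lem:energy},
\begin{equation}\label{eq:EZ}
E_T+S_Y+S_d\le KZ .
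\end{equation}

Next we bound $S_b$. Let $t<T$. If $\theta_{t,j}=1$, then $|u_{t,j}|\le\kappa$. If $0<\theta_{t,j}<1$, then $\theta_{t-1,j}=1$ by \eqref{eq:fact}, so $|u_{t,j}|\le b_{t-1}+\|w_t\|\le2\kappa$. Hence $\bar u_t$ and $\pi_t$ are supported on $\cA(x_t)$. Assumption~\ref{as:reg} with $y=\bar u_t$, together with \eqref{eq:sector} and \eqref{eq:osc}, yields
\[
\tfrac12\|\bar u_t\|^2\le\ip{\pi_t}{\bar u_t}=\ip{J_t^T\pi_t}{e}\le\frac{\|d_t\|+\|r_t\|}{\eta\gamma}\,\|\bar u_t\| .
\]
By Lemma~\ref{lem:scalar}(c) and \eqref{eq:EZ}, we conclude that $S_b\le KZ$.

Finally we apply Lemma~\ref{lem:descent}. By \eqref{eq:mult}, the multiplier term at the endpoint satisfies
\[
\alpha|\ip{\lambda_{T-1}}{u_T}|\le\alpha\|\bar\lambda_{T-1}\|\,(b_{T-1}+\|v_T\|)\le K(E_T+S_b+\Xi)\le KZ .
\]
Therefore $\frac12S_v\le\alpha[F(x_0)-F(x_T)]+K\kappa S_v+K\Xi/\kappa$. Fix $\kappa$ so small that also $K\kappa\le1/4$ here, and let constants depend on $\kappa$ from now on. Then
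\begin{equation}\label{eq:Sv}
S_v\le4\alpha[F(x_0)-F(x_T)]+K\Xi .
\end{equation}
Since $F$ is bounded on $\cB$, we obtain $E_T+S_v+S_b\le K(\alpha+\Xi)$. For small $\varepsilon_0$ this is at most $\kappa^2$, which closes the induction.

The bound on $F(x_T)$ follows from \eqref{eq:Sv}. The bound \eqref{eq:main} follows from \eqref{eq:grad} and $\|\hat c(x_t,\lambda_t)\|\le b_t$. If the condition holds for all $T$, then the squared residuals are summable. The first inequality in \eqref{eq:mult} then shows that $\bar\lambda_t$ is bounded, and every limit point of $(x_t,\bar\lambda_t)$ is a KKT pair.
\end{IEEEproof}

With exact gradients, Theorem~\ref{thm:main} applies to every small constant $\alpha$ and every starting point whose violation is below a fixed threshold. The start need not be near a solution. A residual of $\varepsilon$ is reached in $O(\varepsilon^{-2})$ iterations, an order that first-order methods cannot improve even without constraints \cite{CDHS}. If there are finitely many KKT points, then $x_t$ converges, because $v_t\to0$.

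Suppose instead that $x_0$ is feasible and that $g_t$ averages $m_t$ independent unbiased samples of variance at most $\sigma^2$. If $\sum_t1/m_t<\infty$, then by Markov's inequality all conclusions hold with probability $1-O(\alpha^2)$. For a fixed horizon, the choice $m_t=T$ reaches residual $\varepsilon$ with any prescribed probability less than one, using $O(\varepsilon^{-4})$ samples. Applied to Example~\ref{ex:d4l}, this gives the stationarity and agreement sought in \cite{D4L}.

\section{Dependence on the Network}\label{sec:net}

For affine equality constraints we can dispense with compactness and make the dependence on the problem explicit.

\begin{thm}\label{thm:net}
Let all constraints be equalities, with $c(x)=C(x-x_0)$ and $\|C\|=1$, and let $\gamma$ be the smallest nonzero singular value of $C$. Let $\nabla F$ be $L$-Lipschitz and $\Delta=F(x_0)-\inf_{\R^n}F<\infty$. Fix $\delta$ and $\eta$ as in \eqref{eq:eta}. There are $\kappa\in(0,1/2]$ and $K$, depending only on $\delta$ and $\eta$, such that for $\alpha\le\kappa\gamma/L$, $\beta=\eta/\alpha$ and all $T\ge1$, Algorithm~\ref{alg} satisfies
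\begin{equation}\label{eq:net}
\sum_{t<T}\Big(\|\nabla_x\cL(x_t,\lambda_t)\|^2+\frac{\|c(x_t)\|^2}{\alpha^2}\Big)\le K\Big(\frac\Delta\alpha+\frac1{\gamma^2}\sum_{t<T}\|\xi_t\|^2\Big).
\end{equation}
In particular, with exact gradients and $\alpha=\kappa\gamma/L$, and with $\cX_0$ the feasible set,
\begin{equation}\label{eq:opt}
\frac1T\sum_{t<T}\Big(\|\nabla_x\cL(x_t,\lambda_t)\|^2+L^2\dist(x_t,\cX_0)^2\Big)\le\frac{KL\Delta}{\kappa\gamma T}.
\end{equation}
\end{thm}

\begin{IEEEproof}
We sharpen the bound on $S_b$ by working on windows of length of order $1/\gamma$. A violation that persists through a window changes the velocity, and one that builds up within the window dissipates energy.

Here $\pi_t=p_t$, $b_t=\|u_t\|$, $b_0=0$ and $n_t=0$. Until $\kappa$ is fixed, $K$ is independent of it. Put
\[
Z=\kappa S_v+\alpha\Delta+\frac{X}{\kappa\gamma^2}.
\]
We have $v_1=r_0=-\alpha g_0$ and $\|\nabla F(x_0)\|^2\le2L\Delta$. Hence
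\begin{equation}\label{eq:r}
\|r_0\|^2\le4\gamma\alpha\Delta+2X\le K\gamma Z,\qquad
\sum_{t=1}^{T-1}\|r_t\|^2\le2\kappa^2\gamma^2S_v+8X\le K\kappa\gamma^2Z .
\end{equation}
By the Cauchy--Schwarz inequality and $\kappa S_v\le Z$, we get $M\le\|r_0\|^2+K(\kappa\gamma^2ZS_v)^{1/2}\le K\gamma Z$. Lemma~\ref{lem:energy} gives
\begin{equation}\label{eq:EY}
E_T+S_Y\le K\gamma Z .
\end{equation}

Extend $u,p,v,r,Y$ by zero to negative times; equation \eqref{eq:osc} in the form $d_t=-\eta C^Tp_t+r_t$ remains valid. Let $\tau=\lceil1/(\gamma\sqrt\kappa)\rceil$. For $0\le k<T$, let $W_k=\{k-\tau+1,\dots,k\}$ and
\[
y_k^2=8\sum_{t\in W_k}Y_t,\qquad U_k=\frac1\tau\sum_{t\in W_k}\|u_t\|,\qquad \bar r_k=\sum_{t\in W_k}r_t .
\]
Consider the entries $j$ for which $u_{t,j}u_{k,j}\le u_{k,j}^2/6$ for some $t\in W_k$. We may take such a $t$ nonnegative, since $u_0=0$. By Lemma~\ref{lem:scalar}(d), these entries of $u_k$ have total norm at most $y_k$. Every other entry satisfies $u_{k,j}p_{t,j}\ge u_{k,j}^2/12$ throughout $W_k$. Thus
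\[
\ip{u_k}{p_t}\ge\tfrac1{12}\big(\|u_k\|^2-y_k^2\big)-\tfrac32y_k\|u_t\|\qquad(t\in W_k).
\]
On the other hand, $u_k=CC^+u_k$ and $\|C^+\|=1/\gamma$, and summing \eqref{eq:osc} gives
\[
\eta\sum_{t\in W_k}\ip{u_k}{p_t}=\ip{C^+u_k}{\bar r_k+v_{k-\tau+1}-v_{k+1}} .
\]
Combining the two displays,
\[
\|u_k\|^2\le y_k^2+18y_kU_k+\frac{12\|u_k\|}{\eta\gamma\tau}\big(\|\bar r_k\|+\|v_{k-\tau+1}\|+\|v_{k+1}\|\big).
\]
Each time belongs to at most $\tau$ windows, so
\[
\sum_ky_k^2\le8\tau S_Y,\qquad\sum_kU_k^2\le S_b,\qquad\sum_k\|\bar r_k\|^2\le2\tau\|r_0\|^2+2\tau^2\sum_{t=1}^{T-1}\|r_t\|^2 .
\]
We sum over $k<T$ and absorb the factors $U_k$ and $\|u_k\|$ into the left side by Young's inequality. With \eqref{eq:r} and \eqref{eq:EY}, this gives
\begin{equation}\label{eq:Sb}
S_b\le K\Big(\tau S_Y+\frac{S_v}{\gamma^2\tau^2}+\frac{\|r_0\|^2}{\gamma^2\tau}+\frac1{\gamma^2}\sum_{t=1}^{T-1}\|r_t\|^2\Big)\le\frac{KZ}{\sqrt\kappa}.
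\end{equation}

It remains to bound the final Lagrangian from below. The point $x_T-C^+u_T$ is feasible, so $\cL(\cdot,\lambda_{T-1})\ge\inf F$ there. By \eqref{eq:grad}, $\alpha\|\nabla_x\cL(x_T,\lambda_{T-1})\|\le2\|v_T\|+\sqrt X$. Smoothness and \eqref{eq:EY} now give
\[
\alpha\big[\inf F-\cL(x_T,\lambda_{T-1})\big]\le\big(2\|v_T\|+\sqrt X\big)\frac{\|u_T\|}\gamma+\frac{\alpha L\|u_T\|^2}{2\gamma^2}\le\frac{K(E_T+X)}\gamma\le KZ .
\]
Lemma~\ref{lem:descent} and \eqref{eq:Sb} yield $S_v+S_b\le KZ/\sqrt\kappa$. The coefficient of $S_v$ on the right is $K\sqrt\kappa$, and we fix $\kappa$ so that it is at most $1/2$. Then $S_v+S_b\le K(\alpha\Delta+X/\gamma^2)$, which gives \eqref{eq:net} by \eqref{eq:grad}. Finally, \eqref{eq:opt} follows from $\dist(x_t,\cX_0)\le\|u_t\|/\gamma$.
\end{IEEEproof}

In Example~\ref{ex:cons}, let $f=\frac1N\sum_if_i$, $\bar x_t=\frac1N\sum_ix_{i,t}$ and $\bar\Delta=\Delta/N$. The next result covers online learning with one sample per agent and iteration. It needs no bound on the dissimilarity of the agents' losses.

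\begin{corollary}\label{cor:online}
Apply Theorem~\ref{thm:net} to Example~\ref{ex:cons} with a common starting point. Suppose that, given the past, the agents' gradient errors are independent, with mean zero and variance at most $\sigma^2$. Then, with $K$ depending only on $\delta$ and $\eta$,
\[
\frac1T\sum_{t<T}\mathbb E\Big[\|\nabla f(\bar x_t)\|^2+\frac{L^2}N\sum_i\|x_{i,t}-\bar x_t\|^2\Big]
\le K\Big(\frac{\bar\Delta}{\alpha T}+\frac{\alpha L\sigma^2}N+\frac{\alpha^2L^2\sigma^2}{\gamma^4}\Big).
\]
\end{corollary}
\begin{IEEEproof}
Let $G_t=\frac{L^2}N\sum_i\|x_{i,t}-\bar x_t\|^2\le L^2\|u_t\|^2/(N\gamma^2)$. By \eqref{eq:net} and $\alpha L\le\gamma$,
\[
\sum_{t<T}\mathbb E\,G_t\le K\big(\bar\Delta/\alpha+T\alpha^2L^2\sigma^2/\gamma^4\big).
\]
The multipliers cancel in the network average, so $\bar x_{t+1}=\bar x_t-\frac\alpha N\sum_ig_{i,t}$. The averaged estimate has conditional variance at most $\sigma^2/N$, and its conditional mean is within $\sqrt{G_t}$ of $\nabla f(\bar x_t)$. Since $\alpha L\le1$, smoothness gives the usual inequality (cf.\ \cite{Lian})
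\[
\mathbb E f(\bar x_{t+1})\le\mathbb E\Big[f(\bar x_t)-\frac\alpha2\|\nabla f(\bar x_t)\|^2+\frac\alpha2G_t\Big]+\frac{\alpha^2L\sigma^2}{2N}.
\]
Sum over $t<T$ and use $f(\bar x_0)-\inf f\le\bar\Delta$.
\end{IEEEproof}

For $\sigma=0$, accuracy $\varepsilon$ takes $O(L\bar\Delta/(\gamma\varepsilon^2))$ communication rounds. This matches the worst-case lower bound of \cite{SH}, with no logarithmic factor and no inner loop. For $\sigma>0$ and large $T$, the choice $\alpha=(N\bar\Delta/(L\sigma^2T))^{1/2}$ gives the leading term $\sigma(L\bar\Delta/(NT))^{1/2}$. This is the optimal order for a centralized learner that sees all $NT$ samples \cite{Arj}.

\section{Conclusion}\label{sec:concl}

Descent--ascent on the ordinary Lagrangian can find KKT points of non-convex programs at the optimal rate. The dual step sizes must respond to the individual constraints, but an arbitrarily small response is enough. This yields a convergent version of the decentralized dictionary learning method of \cite{D4L}, with the norm constraints priced rather than projected, and an optimal method for non-convex consensus problems.

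The guarantees concern first-order stationarity. For nonlinear constraints they require a nearly feasible start and, with noisy gradients, mini-batches. The constants deteriorate as $\delta\to0$, and we have neither optimized them nor tested the method numerically.

\section*{Appendix A: Proof of Proposition \ref{prop:neg}}

With $\mu_t=\lambda_t+h$, the iteration reads
\begin{equation}\label{eq:lin}
\mu_t=\mu_{t-1}+B_tx_t,\qquad x_{t+1}=(1+\alpha_t)x_t-\alpha_t\mu_t,\qquad\mu_{-1}=h,
\end{equation}
and $R(x_t,\lambda_t)^2=\|\mu_t-x_t\|^2+\|x_t\|^2\ge2|\det(x_t,\mu_t)|$.

If $B_t$ is scalar, then $\det(x_t,\mu_t)=\det(x_t,\mu_{t-1})$. Also $\det(x_{t+1},\mu_t)=(1+\alpha_t)\det(x_t,\mu_t)$. This proves (a).

In case (b), the map $(x_0,h)\mapsto(x_t,\mu_t)$ is linear, with determinant $\prod_{k<t}(1+\alpha_k)^2\ge1$. These maps therefore do not tend to zero. The pairs $(x_0,h)$ whose images tend to zero form a proper subspace, which proves (b).\hfill$\blacksquare$

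For a network version, take three agents with losses $\ip h{x_1}-\frac12\|x_1\|^2$, $\frac32\|x_2\|^2$ and $-\frac12\|x_3\|^2$, and constraints $x_1-x_2=0$ and $x_3-x_2=0$. The aggregate loss is strongly convex. If both links use the same step sizes, then $x_1-x_3$ and the difference of the two multipliers plus $h$ obey \eqref{eq:lin}. So the residual again fails to vanish.

\section*{Appendix B: Proof of Lemma \ref{lem:scalar}}

It suffices to treat one entry, so we omit $j$. When considering one step, we write $u,s,q,\dots$ for values at time $t-1$ and $u',s',q',\dots$ for values at time $t$. We also write $w=w_t=u'-u$ and $a=a_{t-1}$, so that $s=[w-a]_u$ and $s'=[w]_{u'}$.

Clipping satisfies $y[y]_u\ge[y]_u^2$ and
\begin{equation}\label{eq:clip}
\big|[y]_u-[y']_{u'}\big|\le\max\{|y-y'|,|u-u'|\}.
\end{equation}
The numbers $[w]_u$ and $[w]_{u'}$ have the sign of $w$. Their magnitudes add up to at least $|w|$, because $|u|+|u'|\ge|w|$. Moreover, $|s-[w]_u|\le|a|$. Hence
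\begin{equation}\label{eq:visc}
(s+s')w\ge w^2-|aw|\ge\tfrac34w^2-a^2,\qquad 0\le s'w\le w^2,\qquad sw\ge s^2-|sa|\ge-\tfrac14a^2 .
\end{equation}

\emph{Equality entries.} Here $\theta=1$ and $\pi=p$, so (c) is trivial. Let $z=2u-q$, which lies between $u$ and $3u$, and define
\[
Y_t=w^2+|u'||z'-z|\qquad(t\ge1).
\]
The increment $z'-z=(q+2w)-q'$ is the amount removed by clipping, so $q'(z'-z)=|u'||z'-z|$. Since $(q'-q)+(z'-z)=2w$, we have $(q'-q)(z'-z)\le w^2$ and
\begin{align*}
(q+q')w&=\tfrac12(q'^2-q^2)+q'(z'-z)-\tfrac12(q'-q)(z'-z)\\
&\ge\tfrac12(q'^2-q^2)+|u'||z'-z|-\tfrac12w^2 .
\end{align*}
Together with \eqref{eq:visc} and $(u+u')w=u'^2-u^2$, this gives
\[
(p+p')w\ge\big(u'^2+\tfrac\delta2q'^2\big)-\big(u^2+\tfrac\delta2q^2\big)+\tfrac\delta4Y_t-\delta a^2 .
\]
Summing and using $q_0=0$ proves (a). By \eqref{eq:clip} and $q=[q]_u$, we have $|s'-s|\le|a|+|w|$ and $|q'-q|\le2|w|$. Hence $(p'-p)w\le2w^2+a^2$, which proves (b).

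For (d), we may assume by symmetry that $u_k>0$. Then $z_k\ge u_k$, and the hypothesis gives $(z_t)_+\le u_k/2$. By convexity, each step satisfies
\[
(z')_+^2-(z)_+^2\le2(z')_+(z'-z)\le6|u'||z'-z| .
\]
Summing gives $\frac34u_k^2\le6\sum_{i=t+1}^kY_i$.

\emph{Inequality entries.} Here $p=u+\delta s$ lies between $\frac34u$ and $\frac54u$. Let $\underline\theta=\min\{\theta,\theta'\}$ and $\overline\theta=\max\{\theta,\theta'\}$, and define
\[
Y_t=\underline\theta\,w^2+|\theta-\theta'||uu'|\qquad(t\ge1).
\]
Call a time $t\ge1$ \emph{abrupt} if $u_{t-1}\ge0$ and $\theta_t<1$. We claim that, with $a_{-1}=0$, every abrupt time satisfies
\[
|w_t|\le3(|a_{t-1}|+|a_{t-2}|).
\]
For $t\le2$ this follows from $w_0=0$. Suppose it fails for some $t\ge3$. Since $u_t<0\le u_{t-1}$, we have $w_t<0$ and $|u_t|\le|w_t|$. Both $w_{t-1}$ and $w_{t-2}$ are then at most $-\frac23|w_t|$, so $u_{t-2}\ge\frac23|w_t|$ and $u_{t-3}\ge\frac43|w_t|$. Consequently
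\[
\lambda_{t-1}/\beta\ge p_{t-1}+p_{t-2}+p_{t-3}\ge\tfrac32|w_t|>|p_t| .
\]
Thus the projection does not act at time $t$, a contradiction. The claim implies
\begin{equation}\label{eq:abrupt}
\sum_{t\le T\text{ abrupt}}w_t^2\le36S_a .
\end{equation}

To prove (a), use the identity
\[
(\theta u+\theta'u')w=\theta'u'^2-\theta u^2+(\theta-\theta')uu' .
\]
At a time that is not abrupt, the last term equals $|\theta-\theta'||uu'|$. Indeed, if $u\ge0$ then $\theta=\theta'=1$; if $u<0\le u'$ then $\theta\le\theta'=1$; and if $u,u'<0$ then $\theta'\le\theta$ by \eqref{eq:fact}. At an abrupt time $|uu'|\le w^2/4$, so the last term is at least $|\theta-\theta'||uu'|-w^2/2$. In addition, \eqref{eq:visc} gives
\[
(\theta s+\theta's')w\ge\underline\theta(s+s')w-\tfrac14a^2\ge\tfrac34\underline\theta w^2-\tfrac54a^2 .
\]
Add $\delta$ times this to the identity, sum over $t$, and apply \eqref{eq:abrupt}. This proves (a).

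To prove (b), note that both $u'w$ and $-uw$ are at most $w^2+|uu'|$. It follows that $(\theta'u'-\theta u)w\le\overline\theta w^2+|\theta-\theta'||uu'|$. With \eqref{eq:visc}, we obtain
\[
(\pi'-\pi)w\le2\overline\theta w^2+Y_t+a^2 .
\]
It remains to sum $\overline\theta w^2$ over $1\le t\le T$, which we do in three cases.
\begin{enumerate}
\item If $u_{t-1}\ge0$, then either $t$ is abrupt or $w_t^2=Y_t$. The sum of $w_t^2$ over these times is at most $S_Y+36S_a$.
\item If $u_{t-1}<0\le u_t$ and $t<T$, then $w_t^2\le2w_{t+1}^2+2a_t^2$, and time $t+1$ falls under the first case. The time $t=T$ contributes at most $w_T^2$.
\item If $u_{t-1},u_t<0$, then $\overline\theta=\theta_{t-1}$. When this is positive, \eqref{eq:fact} gives $t\ge2$ and $\theta_{t-2}=1$. Hence $\overline\theta w_t^2\le2\theta_{t-1}w_{t-1}^2+2a_{t-1}^2\le2Y_{t-1}+2a_{t-1}^2$.
\end{enumerate}
This proves (b).

Part (c) is immediate if $\theta_t\in\{0,1\}$. Otherwise \eqref{eq:fact} gives $t\ge1$ and $\theta_{t-1}=1$, so $Y_t=\theta'w^2+(1-\theta')|uu'|$. Since $u'^2\le w^2+2|uu'|$, we get $\theta'(1-\theta')u'^2\le2Y_t$, which is (c).\hfill$\blacksquare$

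\end{document}
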